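# Reversal quasi-Newton proximal methods: one-step superlinear convergence and sharp rates under growth conditions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We minimize a finite convex function on $\mathbb R^N$ by a proximal algorithm whose metric follows the "reversal" quasi-Newton formulae of Lemaréchal and Sagastizábal. First suppose that proximal points are exact. For the scalar formula and a strongly convex function, two-step superlinear convergence of the values was known. We prove one-step Q-superlinear convergence of values and iterates, with square-summable error ratios, and we show that this summability is sharp. Quadratic growth alone is not enough for the scalar formula. It is enough for the symmetric rank-one formula, safeguarded against singularity. If moreover the minimum is unique, the rank-one error after $n$ steps is at most $((N+o(1))\ln n/n)^n$, and the constant $N$ is attained. With a bounded set of minima and no growth assumption, the rank-one values still converge R-linearly. Except for square summability, the upper bounds extend to the descent-steps of a bundle method with suitable descent-tests; null-steps are not counted.

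*Keywords:* Convex optimization; Proximal point; Bundle method; Quasi-Newton; Superlinear convergence

*AMS Classification:* Primary 65K05; Secondary 90C25; 90C53

## 1. Introduction, notation, motivation

We are concerned with the problem

$$\min_{x\in\mathbb R^N} f(x), \tag{1}$$

in which $f:\mathbb R^N\to\mathbb R$ is convex and has a nonempty set $S$ of minima. We write $\bar f$ for the optimal value, $d(x)$ for the distance from $x$ to $S$, and $|x|_M:=(x^{\mathrm T}Mx)^{1/2}$. Given symmetric positive-definite matrices $M_n$, the variable metric proximal iteration is

$$x_{n+1}=\operatorname*{argmin}_y\{f(y)+\tfrac12|y-x_n|_{M_n}^2\}. \tag{2}$$

We pick $G_0\in\partial f(x_1)$ and use throughout the notation

$$\xi_n:=x_{n+1}-x_n,\qquad G_n:=-M_n\xi_n,\qquad v_n:=G_n-G_{n-1},$$
$$w_n:=|\xi_n|_{M_n},\qquad \Delta_n:=f(x_n)-\bar f,\qquad d_n:=d(x_n),\qquad \Lambda:=\lambda_{\max}(M_1).$$

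Thus (2) means $G_n\in\partial f(x_{n+1})$.

Lemaréchal and Sagastizábal [10,11] proposed to obtain $M_{n+1}$ from the *reversal* equation $M_{n+1}(\xi_n+M_n^{-1}v_n)=v_n$, a secant equation for the Moreau–Yosida regularization of $f$. Two updates are studied in [11]: the symmetric rank-one formula

$$M_{n+1}=M_n-\frac{G_nG_n^{\mathrm T}}{v_n^{\mathrm T}\xi_n+w_n^2}, \tag{3}$$

and the scalar, or "poor man's", formula

$$M_n=\mu_nI,\qquad \frac1{\mu_{n+1}}=\frac1{\mu_n}+\frac{v_n^{\mathrm T}\xi_n}{|v_n|^2}. \tag{4}$$

The main result for nonsmooth $f$ is Theorem 4.4 in [11]: if $f$ is strongly convex, then (2), (4) give $\Delta_{n+1}=o(\Delta_{n-1})$. One-step superlinear convergence is obtained there only with a locally Lipschitz gradient. For (3), the sequence is shown to be minimizing when $S$ is bounded and $v_n^{\mathrm T}\xi_n>0$, and no speed is given. We know of no stronger published results on the speed of these two iterations.

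Other routes to fast convergence have been explored. Newton and quasi-Newton methods applied to a fixed regularization [1,2,4,8,15] converge superlinearly under second-order assumptions on $f$, its conjugate or its regularization. The $\mathcal{VU}$-algorithm [14] exploits a smooth substructure of $f$. Explicit superlinear rates are known for classical quasi-Newton methods [19,24] and for regularized rank-one methods on composite problems [22,23]; in these works the matrices approximate a Hessian. Complexity bounds for bundle methods with a scalar metric can be found in [7,9,12]. Unlike ours, they include the null-steps.

One can also accelerate (2) simply by forcing the metric to zero [13,16,17]. Our question is what the formulae (3) and (4) achieve by themselves. Their matrices need not tend to zero, and there need not be any Hessian to approximate.

We say that $f$ has *quadratic growth* if there are $\ell,\eta>0$ such that

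$$f(y)-\bar f\geqslant \ell\,d(y)^2\quad\text{whenever } f(y)\leqslant\bar f+\eta. \tag{5}$$

This holds in particular if $f$ is strongly convex with modulus $c>0$, that is, if $f-\frac c2|\cdot|^2$ is convex. For the exact iteration (2), our results are the following.

*Poor man's formula.* Under the hypothesis of Theorem 4.4 in [11], we prove

$$\Delta_{n+1}=o(\Delta_n),\qquad \sum_n\Big(\frac{d_{n+1}}{d_n}\Big)^2<\infty,\qquad \Delta_{n+1}\leqslant\frac{|G_0|^2}{2c}\Big(\frac{\mu_1}{cn}\Big)^n.$$

Conversely, every positive nonincreasing square-summable sequence of ratios occurs asymptotically, already in $\mathbb R^2$. One-step superlinear convergence also holds if strong convexity is replaced by (5) and twice epi-differentiability at a unique minimum. It fails under (5) alone.

*Rank-one formula.* Here we add a safeguard, needed only when (3) would produce a singular matrix. Then (5) alone gives $\Delta_{n+1}=o(\Delta_n)$ and $d_{n+1}=o(d_n)$, even if the minima are not isolated. If (5) holds and the minimum is unique, then

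$$\limsup_{n\to\infty}\frac n{\ln n}\,d_n^{1/n}\leqslant N,$$

and in every dimension equality holds for some strongly convex $f$. If we assume only that $S$ is bounded, then $\Delta_n=O(\mathrm e^{-n/(24N)})$.

Section 2 introduces a pattern that allows inexact proximal points and gives a criterion for superlinear convergence. Section 3 contains the algebra of the updates. The rates and the matching examples are in Section 4. Section 5 applies the results to a bundle method.

## 2. Approximate quasi-Newton proximal algorithms

To treat conceptual and implementable forms together, we allow a relative error in (2), in the spirit of [6,20]. As usual, $G\in\partial_\varepsilon f(x)$ means $f(y)\geqslant f(x)+G^{\mathrm T}(y-x)-\varepsilon$ for all $y$.

**Algorithmic Pattern (AP)**

*Step 0.* Choose $x_1$, $G_0\in\partial f(x_1)$, $M_1\succ0$ and tolerances $0\leqslant\tau_n\leqslant\tau<\infty$. Start with $n=1$.

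*Step 1.* If $x_n\in S$, stop. Otherwise find $x_{n+1}$ and $\varepsilon_n$ such that

$$\Delta_{n+1}<\Delta_n,\qquad G_n\in\partial_{\varepsilon_n}f(x_{n+1}),\qquad 0\leqslant\varepsilon_n\leqslant\tau_n(\Delta_n-\Delta_{n+1}). \tag{6}$$

*Step 2.* Compute $M_{n+1}$ with $0\prec M_{n+1}\preceq M_n$. Return to Step 1 with $n+1$ in place of $n$.

We call (AP) *conceptual* when $\tau=0$; Step 1 is then (2). We consider only runs that do not stop, so that $\Delta_n$, $d_n$ and $|G_{n-1}|$ are positive for all $n\geqslant1$.

**Lemma 2.1.** *In (AP), $\Delta_n\to0$ and, for all $n$,*

$$|G_n|^2/\Lambda\leqslant w_n^2\leqslant(1+\tau)(\Delta_n-\Delta_{n+1}), \tag{7}$$
$$\Delta_{n+1}\leqslant\varepsilon_n+|G_n|d_{n+1}, \tag{8}$$
$$w_n^2+\Delta_{n+1}\leqslant\varepsilon_n+|G_n|d_n, \tag{9}$$
$$\Delta_{n+1}-\Delta_{n+2}\leqslant\varepsilon_n-G_n^{\mathrm T}\xi_{n+1}. \tag{10}$$

**Proof.** The first inequality in (7) comes from $M_n\preceq\Lambda I$. For the others, use $G_n^{\mathrm T}\xi_n=-w_n^2$ and write the $\varepsilon_n$-subgradient inequality successively at $x_n$, at the projection of $x_{n+1}$ onto $S$, at the projection of $x_n$ onto $S$, and at $x_{n+2}$.

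For $\bar x\in S$, we have

$$|x_n-\bar x|_{M_n}^2=|x_{n+1}-\bar x|_{M_n}^2+w_n^2+2G_n^{\mathrm T}(x_{n+1}-\bar x)\geqslant|x_{n+1}-\bar x|^2_{M_{n+1}}+2\Delta_{n+1}-2\varepsilon_n .$$

This is the usual quasi-Fejér inequality [5]. Since $\sum\varepsilon_n\leqslant\tau\Delta_1$, the series $\sum\Delta_n$ converges. □

We say that a run of (AP) is *Q-superlinear* if

$$\Delta_{n+1}=o(\Delta_n),\quad\text{and moreover}\quad d_{n+1}=o(d_n)\ \text{ in case }\ \varepsilon_n=o(w_n^2). \tag{11}$$

For a conceptual run, (11) therefore includes both properties. To prove them at once, call a *scale* any positive sequence $s_n\to0$ with $d_n^2=O(s_n)$ and $\varepsilon_n=o(s_n)$.

**Lemma 2.2.** *Assume (5) and $\tau_n\to0$. For every scale,*

$$w_n^2+w_{n+1}^2+|G_n|^2+|G_{n+1}|^2+d_{n+1}^2=O(s_n),\qquad \varepsilon_{n+1}=o(s_n).$$

*The sequence $\{\Delta_n\}$ is a scale, and so is $\{d_n^2\}$ if $\varepsilon_n=o(w_n^2)$.*

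**Proof.** By (7), $2|G_n|d_n\leqslant w_n^2+\Lambda d_n^2$. Hence (9) gives

$$w_n^2+2\Delta_{n+1}\leqslant2\varepsilon_n+\Lambda d_n^2. \tag{12}$$

So $w_n^2$ and $\Delta_{n+1}$ are $O(s_n)$, and the other estimates follow from (5)–(7). By (5) and (6), $\{\Delta_n\}$ is a scale. If $\varepsilon_n=o(w_n^2)$, then (12) gives $w_n^2=O(d_n^2)$, whence $\varepsilon_n=o(d_n^2)$. □

The criterion of Theorem 2.3 in [11] is $G_n=o(|\xi_n|)$, which cannot hold if the matrices stay uniformly positive definite. The following one offers an alternative, based on the next step.

**Theorem 2.3.** *Assume (5) and $\tau_n\to0$. Suppose that, for every scale,*

$$\min\{|G_n|^2,\ |G_{n+1}|^2+|G_n^{\mathrm T}\xi_{n+1}|\}=o(s_n). \tag{13}$$

*Then the run is Q-superlinear.*

**Proof.** For large $n$, (5) gives $2|G_n|d_{n+1}\leqslant|G_n|^2/\ell+\Delta_{n+1}$. By (8),

$$\Delta_{n+1}\leqslant2\varepsilon_n+|G_n|^2/\ell .$$

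Write this at the index $n+1$ and add (10):

$$\Delta_{n+1}\leqslant\varepsilon_n+2\varepsilon_{n+1}+|G_{n+1}|^2/\ell+|G_n^{\mathrm T}\xi_{n+1}|.$$

These two bounds and (13) yield $\ell d_{n+1}^2\leqslant\Delta_{n+1}=o(s_n)$. Apply this to the two scales of Lemma 2.2. □

## 3. Reversal quasi-Newton formulae

With approximate subgradients, $v_n^{\mathrm T}\xi_n$ can be negative. Accordingly, the *poor man's (AP)* takes $M_n=\mu_nI$ and

$$\frac1{\mu_{n+1}}=\frac1{\mu_n}+\frac{\max\{v_n^{\mathrm T}\xi_n,0\}}{|v_n|^2}, \tag{14}$$

with $\mu_{n+1}=\mu_n$ if $v_n=0$. In the conceptual case, this coincides with (4) whenever (4) is defined.

The *rank-one (AP)* takes

$$M_{n+1}=M_n-\frac{G_nG_n^{\mathrm T}}{a_n},\qquad a_n:=b_n+w_n^2, \tag{15}$$

where $b_n$ is any number satisfying

$$0<b_n\leqslant\max\{v_n^{\mathrm T}\xi_n,\ |G_{n-1}||G_n|/\Lambda\}. \tag{16}$$

Such a number always exists. Whenever $v_n^{\mathrm T}\xi_n>0$, we may take $b_n=v_n^{\mathrm T}\xi_n$, which is exactly (3). The Sherman–Morrison formula gives $M_{n+1}^{-1}=M_n^{-1}+\xi_n\xi_n^{\mathrm T}/b_n$, so $0\prec M_{n+1}\preceq M_n$.

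Traces and log-determinants are classical potentials for quasi-Newton matrices [3,19]; see [22–24] for the rank-one case. In our setting, however, nothing bounds $\det M_n$ from below. We therefore work with $M_n+\delta I$. The shift $\delta$ does not appear in the algorithm, so we are free to adapt it to the number of iterations.

**Lemma 3.1.** *Consider the rank-one (AP). For a fixed $\delta\geqslant0$, set*

$$K_n:=(M_n+\delta I)^{-1},\quad p_n:=|G_{n-1}|_{K_n},\quad q_n:=|G_n|_{K_n},\quad\theta_n:=\ln\frac{\det K_{n+1}}{\det K_n}.$$

*Then $\theta_n>0$ and*

$$\mathrm e^{-\theta_n}=1-q_n^2/a_n,\qquad p_{n+1}=\mathrm e^{\theta_n/2}q_n, \tag{17}$$
$$\max\{b_n,\ |G_{n-1}^{\mathrm T}\xi_n|\}\leqslant p_n\big(q_n+\sqrt\delta\,|\xi_n|\big), \tag{18}$$
$$\mathrm e^{-\theta_n}q_n\leqslant\theta_np_n+\sqrt\delta\,|\xi_n|. \tag{19}$$

*If $\delta>0$, then also*

$$\sum_{n\geqslant1}\theta_n\leqslant N\ln(1+\Lambda/\delta). \tag{20}$$

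**Proof.** We have $K_{n+1}^{-1}=K_n^{-1}-G_nG_n^{\mathrm T}/a_n$. Taking determinants gives the first identity in (17). Multiplying by $K_nG_n$ gives $K_{n+1}G_n=\mathrm e^{\theta_n}K_nG_n$, hence the second. The sum in (20) telescopes, and $\delta I\preceq K_n^{-1}\preceq(\Lambda+\delta)I$.

Put $h:=\sqrt\delta\,|\xi_n|$ and $z:=|\xi_n|_{M_n+\delta I}$. Since $\delta K_n\preceq I$,

$$z=|\delta\xi_n-G_n|_{K_n}\leqslant q_n+h .$$

By Cauchy–Schwarz, $|G_{n-1}^{\mathrm T}\xi_n|\leqslant p_nz$ and $w_n^2\leqslant q_nz$. In particular, $v_n^{\mathrm T}\xi_n=-G_{n-1}^{\mathrm T}\xi_n-w_n^2\leqslant p_nz$. Moreover,

$$p_n^2\geqslant\frac{|G_{n-1}|^2}{\Lambda+\delta},\qquad z^2=w_n^2+\delta|\xi_n|^2\geqslant\frac{\Lambda+\delta}{\Lambda^2}|G_n|^2 ,$$

so that $|G_{n-1}||G_n|/\Lambda\leqslant p_nz$. Thus $b_n\leqslant p_nz$, and (18) follows.

Finally, let $\sigma:=1-\mathrm e^{-\theta_n}\leqslant\theta_n$. Since $a_n\leqslant(p_n+q_n)z$,

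$$q_n^2-h^2\leqslant q_n^2=\sigma a_n\leqslant\sigma(p_n+q_n)(q_n+h).$$

Division by $q_n+h$ gives $(1-\sigma)q_n\leqslant\sigma p_n+h$, which implies (19). □

## 4. Convergence properties of the two updates

### 4.1. Symmetric rank one

Our first result requires neither growth nor small tolerances. For comparison, (2) with a constant metric converges sublinearly on $f(y)=|y|^4$.

**Theorem 4.1.** *Let $S$ be bounded and let $D$ be the (finite) diameter of $\{y:f(y)\leqslant f(x_1)\}$. The rank-one (AP) satisfies, for all $n\geqslant1$,*

$$\Delta_{n+1}\leqslant\Big(\frac\tau{1+\tau}\Big)^{n/2}\Delta_1+\frac{2\Lambda D^2}{\sinh(n/(24N))}.$$

**Proof.** Fix $n$ and use Lemma 3.1 with $\delta$ defined by $\ln(1+\Lambda/\delta)=n/(12N)$. Set

$$P_k:=\max\Big\{1,\frac{p_k}{\mathrm e\sqrt\delta\,D}\Big\},$$

and call $k\geqslant1$ *bad* if $P_{k+1}>1$. Since $|\xi_k|\leqslant D$, (17) and (19) give, for bad $k$,

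$$P_{k+1}\leqslant\mathrm e^{3\theta_k/2}(\theta_k+\mathrm e^{-1})P_k\leqslant\mathrm e^{5\theta_k-1}P_k .$$

Here we used $1+\mathrm e\theta_k\leqslant\exp(\mathrm e\theta_k)$ and $\frac32+\mathrm e<5$. For the other indices, $P_{k+1}=1\leqslant P_k$. As $P_k\geqslant1$ always, the number of bad $k\geqslant2$ is at most $\ln P_2+5\sum\theta_k$.

If $k=1$ is not bad, $\ln P_2=0$. If it is, then $p_2\leqslant|G_1|/\sqrt\delta\leqslant\Lambda D/\sqrt\delta$ gives $1+\ln P_2\leqslant\ln(\Lambda/\delta)$. By (20), the total number of bad indices is in both cases at most

$$(5N+1)\ln(1+\Lambda/\delta)\leqslant n/2 .$$

When $k$ is not bad,

$$|G_k|D\leqslant\sqrt{\Lambda+\delta}\;p_{k+1}D\leqslant\mathrm eD^2\sqrt{\delta(\Lambda+\delta)}=\frac{\mathrm e\Lambda D^2}{2\sinh(n/(24N))}=:\Gamma .$$

Then (6) and (8) give $(1+\tau)(\Delta_{k+1}-\Gamma)\leqslant\tau(\Delta_k-\Gamma)$. This holds for at least $n/2$ of the indices $k\leqslant n$, and $\Delta_k$ decreases at the others. The result follows. □

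We now add quadratic growth. The set $S$ may be arbitrary, even unbounded.

**Theorem 4.2.** *Assume (5) and $\tau_n\to0$. Then the rank-one (AP) is Q-superlinear in the sense of (11).*

**Proof.** We fix a scale and check (13), using the estimates of Lemma 2.2. Note first that

$$\beta_n:=|G_n|^2/a_n=\operatorname{tr}M_n-\operatorname{tr}M_{n+1}\to0 .$$

Along the indices with $b_n\leqslant w_n^2$, we have $|G_n|^2\leqslant2\beta_nw_n^2=o(s_n)$.

Along the other indices, use Lemma 3.1 with $\delta=0$, so that $q_n=w_n$. From (17), $p_{n+1}^2=w_n^2a_n/b_n\leqslant2w_n^2$. Hence (18) gives

$$\max\{b_{n+1},\ |G_n^{\mathrm T}\xi_{n+1}|\}\leqslant\sqrt2\,w_nw_{n+1}. \tag{21}$$

Thus $a_{n+1}=O(s_n)$ and $|G_{n+1}|^2=\beta_{n+1}a_{n+1}=o(s_n)$. By (9),

$$w_{n+1}^2\leqslant\varepsilon_{n+1}+|G_{n+1}|d_{n+1}=o(s_n).$$

Returning to (21), we obtain $G_n^{\mathrm T}\xi_{n+1}=o(s_n)$, and Theorem 2.3 applies. □

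When the minimum is unique, the shift $\delta=1/n$ gives an explicit speed. Theorem 4.7 will show that it is exact.

**Theorem 4.3.** *Assume (5), $S=\{\bar x\}$ and $\sum\sqrt{\tau_n}<\infty$. Then the rank-one (AP) satisfies*

$$\limsup_{n\to\infty}\frac n{\ln n}\,d_n^{1/n}\leqslant\limsup_{n\to\infty}\frac n{\ln n}\,\Delta_n^{1/(2n)}\leqslant N. \tag{22}$$

**Proof.** The first inequality comes from (5). By Theorem 4.2, there is $k_0\geqslant2$ such that $\ell d_k^2\leqslant\Delta_k$ and $\Delta_{k+1}\leqslant\frac12\Delta_k$ for $k\geqslant k_0$. Fix $\alpha\in\,]0,1[$ and $\delta\in\,]0,1]$. With the notation of Lemma 3.1, set

$$y_k:=2\sqrt{\delta\Delta_k/\ell},\qquad V_k:=\max\{p_k,y_{k-1}\},\qquad Z_k:=\max\{\mathrm e^{-\theta_k}q_k,y_k\}.$$

Let $k\geqslant k_0$. Since the minimum is unique, $|\xi_k|\leqslant d_k+d_{k+1}$, so $\sqrt\delta\,|\xi_k|\leqslant y_k$. Then (19) and (17) give

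$$Z_k\leqslant\theta_kV_k+y_k,\qquad V_{k+1}\leqslant\mathrm e^{3\theta_k/2}Z_k. \tag{23}$$

Next we bound $y_k$. From (10), (6) and (18),

$$\tfrac12\Delta_k\leqslant\Delta_k-\Delta_{k+1}\leqslant\tau_{k-1}\Delta_{k-1}+p_k(q_k+y_k).$$

Multiply by $8\delta/\ell$, use $q_k+y_k\leqslant2\mathrm e^{\theta_k}Z_k$ and take square roots:

$$y_k\leqslant\sqrt{2\tau_{k-1}}\,V_k+4\sqrt{\delta\,\mathrm e^{\theta_k}V_kZ_k/\ell}\leqslant\Big(\sqrt{2\tau_{k-1}}+\frac{4\delta\,\mathrm e^{\theta_k}}{\alpha\ell}\Big)V_k+\alpha Z_k .$$

Inserting this in (23), we obtain

$$V_{k+1}\leqslant\frac{\mathrm e^{5\theta_k/2}}{1-\alpha}\Big(\theta_k+\sqrt{2\tau_{k-1}}+\frac{4\delta}{\alpha\ell}\Big)V_k. \tag{24}$$

Now take $n\geqslant k_0$ and $\delta=1/n$. Multiply the $j:=n-k_0+1$ inequalities (24) for $k_0\leqslant k\leqslant n$. The arithmetic-geometric mean inequality and (20) yield

$$2\sqrt{\frac{\Delta_n}{n\ell}}\leqslant V_{n+1}\leqslant V_{k_0}(1+\Lambda n)^{5N/2}\Big(\frac{N\ln(1+\Lambda n)+C}{(1-\alpha)j}\Big)^j ,$$

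where $C:=\sum_k\sqrt{2\tau_k}+4/(\alpha\ell)$. Since $K_{k_0}\preceq M_{k_0}^{-1}$, the number $V_{k_0}$ is bounded independently of $n$. Taking $n$th roots, we see that the second upper limit in (22) is at most $N/(1-\alpha)$. Let $\alpha\downarrow0$. □

### 4.2. The poor man's formula

Recall that $f$ is *twice epi-differentiable* at $\bar x\in S$ for the subgradient $0$ if the functions

$$\varphi_t(z):=\frac{f(\bar x+tz)-\bar f}{t^2}$$

epi-converge to some $\varphi$ as $t\downarrow0$. Explicitly, for every $z$ and every positive sequence $t_n\to0$, we have $\liminf\varphi_{t_n}(z_n)\geqslant\varphi(z)$ for all $z_n\to z$, and $\varphi_{t_n}(z_n)\to\varphi(z)$ for some $z_n\to z$. This holds for every convex function that is piecewise linear-quadratic, or a maximum of finitely many $C^2$ functions [18, Chapter 13].

**Theorem 4.4.** *Let $\tau_n\to0$ and make one of the following assumptions:*

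(i) *$f$ is strongly convex;*

(ii) *$S=\{\bar x\}$, (5) holds, and $f$ is twice epi-differentiable at $\bar x$ for $0$.*

*Then the poor man's (AP) is Q-superlinear in the sense of (11).*

**Proof.** Again we fix a scale and check (13) with the help of Lemma 2.2. Let $\bar\mu:=\lim\mu_n$. If $\bar\mu=0$, then $|G_n|^2=\mu_nw_n^2=o(s_n)$.

Suppose $\bar\mu>0$. Then (14) gives

$$v_{n+1}^{\mathrm T}\xi_{n+1}\leqslant\Big(\frac1{\mu_{n+2}}-\frac1{\mu_{n+1}}\Big)|v_{n+1}|^2=o(s_n). \tag{25}$$

It suffices to prove $|\xi_{n+1}|^2=o(s_n)$, because $|G_{n+1}|^2$ and $G_n^{\mathrm T}\xi_{n+1}$ are then both $o(s_n)$.

(i) Let $z$ be the midpoint of $x_{n+1}$ and $x_{n+2}$. Use strong convexity, then add the approximate subgradient inequalities for $G_n$ and $G_{n+1}$ at $z$:

$$\tfrac c4|\xi_{n+1}|^2\leqslant f(x_{n+1})+f(x_{n+2})-2f(z)\leqslant\tfrac12v_{n+1}^{\mathrm T}\xi_{n+1}+\varepsilon_n+\varepsilon_{n+1}.$$

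The claim follows from (25).

(ii) Since $\bar\mu>0$, we have $|\xi_{n+1}|^2=O(s_n)$. If the claim is false, there is a subsequence along which

$$s_n^{-1/2}(x_{n+1}-\bar x,\ x_{n+2}-\bar x,\ G_n,\ G_{n+1})\to(y,y',G,G'),\qquad y\neq y'.$$

We have $G'=\bar\mu(y-y')$ and, by (25), $(G'-G)^{\mathrm T}(y'-y)\leqslant0$.

The epi-limit $\varphi$ is convex and nonnegative, vanishes at $0$, and is positively homogeneous of degree 2. Put $t_n:=\sqrt{s_n}$. Given $z$, choose $z_n\to z$ with $\varphi_{t_n}(z_n)\to\varphi(z)$. Write the $\varepsilon_n$-subgradient inequality for $G_n$ at $\bar x+t_nz_n$, divide by $s_n$ and pass to the limit:

$$\varphi(z)\geqslant\varphi(y)+G^{\mathrm T}(z-y).$$

Thus $\varphi(y)$ is finite and $G\in\partial\varphi(y)$. In the same way, $G'\in\partial\varphi(y')$.

The slopes of $t\mapsto\varphi(y+t(y'-y))$ on $[0,1]$ are therefore at least $G^{\mathrm T}(y'-y)$ and at most $G'^{\mathrm T}(y'-y)$. By the inequality above, they all equal $G'^{\mathrm T}(y'-y)=-\bar\mu|y-y'|^2$. So $\varphi$ is affine and nonconstant on $[y,y']$, and $\sqrt\varphi$ is strictly concave there. This is impossible: $\sqrt\varphi$ is the gauge of the convex set $\{\varphi\leqslant1\}$, hence convex. □

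In the exact setting of Theorem 4.4 in [11], we also obtain global estimates that do not depend on $N$.

**Theorem 4.5.** *If $f$ is strongly convex with modulus $c$, the conceptual poor man's (AP) satisfies*

$$\sum_{n\geqslant1}\frac{|G_n|^2}{|G_{n-1}|^2}\leqslant\frac{\mu_1}c,\qquad\sum_{n\geqslant1}\frac{d_{n+1}^2}{d_n^2}\leqslant\frac{\mu_1}c\Big(1+\frac{2\mu_1}c\Big)^2,\qquad\Delta_{n+1}\leqslant\frac{|G_0|^2}{2c}\Big(\frac{\mu_1}{cn}\Big)^n.$$

**Proof.** Strong convexity gives $v_n^{\mathrm T}\xi_n\geqslant c|\xi_n|^2>0$. Since $\mu_nv_n^{\mathrm T}\xi_n=G_{n-1}^{\mathrm T}G_n-|G_n|^2$, we have $G_{n-1}^{\mathrm T}G_n>0$. From (4),

$$\mu_n-\mu_{n+1}=\frac{\mu_n^2\,v_n^{\mathrm T}\xi_n}{|v_n|^2+\mu_nv_n^{\mathrm T}\xi_n}=\frac{\mu_n^2\,v_n^{\mathrm T}\xi_n}{|G_{n-1}|^2-G_{n-1}^{\mathrm T}G_n}\geqslant c\,\frac{|G_n|^2}{|G_{n-1}|^2}.$$

Summation gives the first estimate. The third follows from it by the arithmetic-geometric mean inequality, since $\Delta_{n+1}\leqslant|G_n|^2/(2c)$.

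For the second, $|v_n|\geqslant c|\xi_n|$ implies $1/\mu_{n+1}\leqslant1/\mu_n+1/c$. Also $d_{n+2}\leqslant|G_{n+1}|/c$. Hence

$$d_{n+1}\leqslant|\xi_{n+1}|+d_{n+2}\leqslant\Big(\frac1{\mu_n}+\frac2c\Big)|G_{n+1}|.$$

By (9), $d_n\geqslant w_n^2/|G_n|=|G_n|/\mu_n$. Therefore $d_{n+1}/d_n\leqslant(1+2\mu_1/c)|G_{n+1}|/|G_n|$. □

### 4.3. Worst cases

To construct slow runs, we prescribe $G_n\to0$ and matrices $M_n$ obeying (3) or (4) with $\xi_n=-M_n^{-1}G_n$. We then set

$$x_n:=\sum_{k\geqslant n}M_k^{-1}G_k. \tag{26}$$

These data form a conceptual run for any finite convex $f$ such that $G_{n-1}\in\partial f(x_n)$ for all $n$. Passing to the limit shows that $0$ minimizes such an $f$. We obtain $f$ from a special case of the standard convex interpolation construction (see [21]).

**Lemma 4.6.** *Let $\{\gamma_n\}$ be bounded and suppose that*

$$2\gamma_n^{\mathrm T}x_m\leqslant\gamma_n^{\mathrm T}x_n+\gamma_m^{\mathrm T}x_m\quad\text{for all } m,n. \tag{27}$$

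*Then $h(y):=\sup_n\gamma_n^{\mathrm T}(y-\frac12x_n)$ is finite and convex, $h(x_m)=\frac12\gamma_m^{\mathrm T}x_m$, and $\gamma_m\in\partial h(x_m)$.*

**Proof.** By (27), the supremum at $y=x_m$ is attained for $n=m$. Since the slopes are bounded, $h$ is finite everywhere. □

In particular, if (27) holds for $\gamma_n=G_{n-1}-x_n$, we can take the strongly convex function $f=h+\frac12|\cdot|^2$.

**Theorem 4.7.** *For every $N\geqslant1$, there are a strongly convex $f$ on $\mathbb R^N$ and a run of (2), (3), with $M_1$ a multiple of $I$, such that*

$$\limsup_{n\to\infty}\frac n{\ln n}\,d_n^{1/n}=N.$$

**Proof.** We let the subgradients turn slowly, so that the metric shrinks equally in all directions.

*The matrices.* Let $g(\phi)$ be the unit vector with coordinates $\sqrt{2/N}\cos k\phi$ and $\sqrt{2/N}\sin k\phi$, for $1\leqslant k\leqslant\lfloor N/2\rfloor$, and a last coordinate $1/\sqrt N$ if $N$ is odd. For integers $P>N$, discrete Fourier orthogonality gives

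$$\sum_{i=1}^Pg(2\pi i/P)\,g(2\pi i/P)^{\mathrm T}=\frac PN\,I. \tag{28}$$

Set $L_0:=8$, $L_j:=2^{L_{j-1}}$, $P_j:=N+j$ and $\nu_j:=(\ln L_j)^2/L_j$. The $\nu_j$ decrease, so we can define $\omega_j\in\,]0,1[$ by $(1-\omega_j)^{L_j}=\nu_j/\nu_{j-1}$. Then

$$\omega_j\sim\frac{\ln L_j}{L_j}=o(\nu_j). \tag{29}$$

Group the iterations into stages $j=1,2,\dots$, where stage $j$ consists of $L_j$ cycles of $P_j$ iterations. Start from $M_1=\nu_0I$. Suppose a cycle of stage $j$ begins with the matrix $\mu I$, and let $n$ be its $i$th iteration. Put

$$\mu_n:=\mu,\quad g_n:=g(2\pi i/P_j),\quad\beta_n:=N\mu\omega_j/P_j,\quad M_{n+1}:=M_n-\beta_ng_ng_n^{\mathrm T}.$$

By (28), the cycle ends with the matrix $(1-\omega_j)\mu I$. Hence stage $j$ ends with $\nu_jI$, and throughout this stage

$$(1-\omega_j)\mu_nI\preceq M_n\preceq\mu_nI,\qquad\nu_j\leqslant\mu_n\leqslant\nu_0 .$$

As $n\to\infty$, it follows that $\mu_nM_n^{-1}\to I$ and $\mu_{n+1}/\mu_n\to1$. Also $g_n-g_{n-1}\to0$, because $g$ is continuous and periodic.

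*The subgradients.* With $j$ denoting the stage of $n$, we have

$$r_n:=\beta_n\,g_{n-1}^{\mathrm T}M_n^{-1}g_n\sim N\omega_j/P_j. \tag{30}$$

For large $n$ we can thus choose $\lambda_n>0$ with $\lambda_n=r_n\lambda_{n-1}$, and set $G_n:=\lambda_ng_n$. Then

$$v_n^{\mathrm T}\xi_n+w_n^2=G_{n-1}^{\mathrm T}M_n^{-1}G_n=\lambda_n^2/\beta_n ,$$

so our matrices obey (3).

*The function.* Define $x_n$ by (26) and put $\gamma_n:=G_{n-1}-x_n$. By (29) and (30), $r_n\to0$ and $r_n/\mu_n\to0$. Therefore

$$x_n=\frac{\lambda_n}{\mu_n}(g_n+o(1)),\qquad\gamma_n=\lambda_{n-1}(g_n+o(1)).$$

Hence there is an index $n_0$, which we take at the beginning of a cycle, such that for $n\geqslant n_0$

$$\gamma_n^{\mathrm T}x_n\geqslant\tfrac12|\gamma_n||x_n|,\qquad|x_{n+1}|\leqslant\tfrac14|x_n|,\qquad|\gamma_{n+1}|\leqslant\tfrac14|\gamma_n|.$$

For distinct $m,n\geqslant n_0$ and $k:=\min\{m,n\}$, we get $2\gamma_n^{\mathrm T}x_m\leqslant\frac12|\gamma_k||x_k|\leqslant\gamma_k^{\mathrm T}x_k$. This proves (27) for these indices. Starting the run at $n_0$, we obtain a strongly convex $f$ from Lemma 4.6. In particular $v_n^{\mathrm T}\xi_n>0$ along the run.

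*The speed.* Let $n$ be the last index of stage $j$. Because $j\leqslant L_{j-1}=\log_2L_j$, the earlier stages contribute $O(\ln^3L_j)$ both to $n$ and to $\ln\lambda_n$. Also $\ln\mu_n=O(\ln L_j)$. By (30),

$$n=P_jL_j+O(\ln^3L_j),\qquad\ln|x_n|=P_jL_j\Big(\ln\frac{N\omega_j}{P_j}+o(1)\Big)+O(\ln^3L_j).$$

Renumbering the run from $n_0$ does not affect these estimates. By (29), $N\omega_j/P_j\sim N\ln n/n$. Hence $|x_n|^{1/n}\sim N\ln n/n$ along this subsequence. Theorem 4.3 gives the opposite inequality. □

For the scalar formula, two variables suffice to show the limits of Theorems 4.4 and 4.5.

**Theorem 4.8.** *Consider the iteration (2), (4) in $\mathbb R^2$ with $\mu_1=1$.*

(i) *Let $\{r_n\}$ be positive, nonincreasing and square summable. There are a strongly convex $f$ and a run with $d_n/d_{n-1}\sim r_n$ and $\mu_n\geqslant\frac12$.*

(ii) *Let $0<\rho<1$. There are a convex $f$, with a unique minimum and satisfying (5), and a run with $d_{n+1}=\rho d_n$ and $\Delta_{n+1}=\rho^2\Delta_n$ for all $n$.*

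**Proof.** (i) Replacing $r_n$ by $\min\{r_n,r\}$ with a small $r>0$ changes only finitely many terms. We may thus assume $r_n\leqslant1/100$ and $\prod(1+24r_n^2)\leqslant2$.

Put $\lambda_0:=1$ and $\lambda_n:=r_n\lambda_{n-1}$. Choose vectors $G_n$ of length $\lambda_n$ such that the angle between $G_{n-1}$ and $G_n$ has cosine $24r_n$. Then $G_{n-1}^{\mathrm T}G_n=24\lambda_n^2$, and (4) reads

$$\frac{\mu_n}{\mu_{n+1}}=1+\frac{23r_n^2}{1-47r_n^2}\leqslant1+24r_n^2 .$$

So $\mu_n$ decreases to some $\bar\mu\geqslant\frac12$. From (26), $|x_n|\leqslant3\lambda_n$ and $|x_n|\sim\lambda_n/\bar\mu$, which gives the announced ratios.

It remains to check (27) for $\gamma_n:=G_{n-1}-x_n$. We have $|\gamma_n|\leqslant2\lambda_{n-1}$, and $\lambda_{n-1}\lambda_{n+1}\leqslant\lambda_n^2$ by monotonicity of $\{r_n\}$. Hence $2\gamma_n^{\mathrm T}x_m\leqslant12\lambda_{\min\{m,n\}}^2$ for $m\neq n$. On the other hand,

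$$\gamma_n^{\mathrm T}x_n=G_{n-1}^{\mathrm T}G_n/\mu_n+G_{n-1}^{\mathrm T}x_{n+1}-|x_n|^2\geqslant(24-3-9)\lambda_n^2=12\lambda_n^2 ,$$

and (27) follows.

(ii) Take $G_n:=\rho^n\big(\sqrt{1+\rho},\,(-1)^n\sqrt{1-\rho}\big)$. Then $v_n\neq0$ and $v_n^{\mathrm T}G_n=0$, so (4) gives $\mu_n\equiv1$. From (26),

$$x_n=\rho^n\Big(\frac{\sqrt{1+\rho}}{1-\rho},\ (-1)^n\frac{\sqrt{1-\rho}}{1+\rho}\Big).$$

This time let $\gamma_n:=G_{n-1}$, and put $C:=2/(1-\rho^2)$. We find

$$\gamma_n^{\mathrm T}x_m=\begin{cases}2C\rho^{n+m}&\text{if } n+m\text{ is even},\\ (\rho+\rho^{-1})C\rho^{n+m}&\text{if } n+m\text{ is odd}.\end{cases}$$

In both cases this is at most $(\rho^{n-m}+\rho^{m-n})C\rho^{n+m}$, which is (27). The function $h$ of Lemma 4.6 satisfies $h(x_n)=C\rho^{2n}=\ell|x_n|^2$ for some $\ell>0$ independent of $n$.

Set $f:=\max\{h,\ell|\cdot|^2\}$. Since $f\geqslant h$ with equality at $x_n$, we have $G_{n-1}\in\partial f(x_n)$. By continuity $f(0)=0$, so $S=\{0\}$ and (5) holds. □

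**Remark 4.9.** The exponent 2 in (5) cannot be increased. Take $N=1$ and $f(y)=|y|^p/p$ with $p>2$. Both (3) and (4) reduce to $M_{n+1}=(1-G_n/G_{n-1})M_n$. If $\rho\in\,]0,1[$ solves $\rho^{p-2}+\rho^{p-1}=1$, then $x_n=\rho^n$ and $M_n=x_{n+1}^{p-1}/(x_n-x_{n+1})$ form a run. In particular, the convergence in Theorem 4.1 is not superlinear in general.

## 5. Implementable forms

Suppose now that $f$ is known through an oracle returning $f(y)$ and one subgradient $g(y)$. Step 1 of (AP) can then be carried out by the ordinary bundling mechanism.

**Reversal Bundle Algorithm (RB)**

*Step 0.* Choose $x_1$, $M_1\succ0$ and descent parameters $m_n\in[m,1[$, with $m>0$. Put $y_1=x_1$, $G_0=g(x_1)$ and $k=n=1$.

*Step 1.* With $\check f_k(y):=\max_{i\leqslant k}\{f(y_i)+g(y_i)^{\mathrm T}(y-y_i)\}$, compute

$$y_{k+1}:=\operatorname*{argmin}_y\{\check f_k(y)+\tfrac12|y-x_n|_{M_n}^2\}.$$

Stop if $y_{k+1}=x_n$. Otherwise call the oracle at $y_{k+1}$.

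*Step 2.* If

$$f(y_{k+1})\leqslant f(x_n)-m_n\big(f(x_n)-\check f_k(y_{k+1})\big), \tag{31}$$

make a descent-step: set $x_{n+1}=y_{k+1}$, update $M_n$ by (14) or by (15), (16), and increase $n$. Otherwise the step is null. In both cases, increase $k$ and return to Step 1.

One may also replace (31) by the test

$$f(y_{k+1})-\check f_k(y_{k+1})\leqslant(1-m_n)|y_{k+1}-x_n|_{M_n}^2. \tag{32}$$

The next lemma is standard bundle theory (compare [6]). We include its short proof.

**Lemma 5.1.** *With either test, if $x_n\notin S$, a descent-step occurs after finitely many null-steps. It satisfies (6) with $\tau_n=(1-m_n)/m_n$.*

**Proof.** Write $y:=y_{k+1}$, $G:=M_n(x_n-y)$, $w:=|y-x_n|_{M_n}$ and $\varepsilon:=f(y)-\check f_k(y)\geqslant0$. We have $G\in\partial\check f_k(y)$ and $\check f_k\leqslant f$, with equality at $x_n$. Hence $G\in\partial_\varepsilon f(y)$ and

$$w^2\leqslant f(x_n)-\check f_k(y)\leqslant|g(x_n)|\,|y-x_n|. \tag{33}$$

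If $y=x_n$, then $G=0$ and $\varepsilon=0$, so $x_n\in S$. Thus $w>0$. The test (31) can be written $\varepsilon\leqslant(1-m_n)(f(x_n)-\check f_k(y))$, so it is implied by (32). It can also be written $m_n\varepsilon\leqslant(1-m_n)(f(x_n)-f(y))$. By (33) it forces $f(y)<f(x_n)$, and (6) follows.

Suppose that the null-steps never end. Then $\varepsilon>(1-m_n)w^2$ at each of them. By (33), the trial points lie in an open ball, on which $f$ has a Lipschitz constant $L$. For all $i\leqslant k$, the $i$th cut gives $\varepsilon\leqslant2L|y_{k+1}-y_i|$. So $\varepsilon\to0$ along a convergent subsequence of trial points. Along it, $w\to0$, $y\to x_n$ and $G\to0$. In the limit $0\in\partial f(x_n)$, a contradiction. □

**Theorem 5.2.** *Either some center $x_n$ of (RB) solves (1), or there are infinitely many descent-steps and the following statements hold.*

(i) *With the rank-one update and $S$ bounded,*

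$$\Delta_{n+1}\leqslant(1-m)^{n/2}\Delta_1+\frac{2\Lambda D^2}{\sinh(n/(24N))}.$$

(ii) *Let $m_n\to1$. Use the rank-one update and assume (5), or use the poor man's update and assume (i) or (ii) of Theorem 4.4. Then $\Delta_{n+1}=o(\Delta_n)$. With the test (32), also $d_{n+1}=o(d_n)$.*

(iii) *With the rank-one update, (5), a unique minimum and $\sum\sqrt{1-m_n}<\infty$, the estimate (22) holds.*

**Proof.** Combine Lemma 5.1 with Theorems 4.1–4.4, taking $\tau=(1-m)/m$. When $m_n\to1$, the test (32) gives $\varepsilon_n=o(w_n^2)$. □

## 6. Conclusion

The two-step theorem of [11] holds in one step, for both values and iterates, and it survives bundle approximations with relative tolerances tending to zero. The analysis also separates the two reversal formulae. With exact proximal points, strongly convex $f$ and fixed $N\geqslant2$, the worst-case error of the scalar formula is $n^{-(1/2+o(1))n}$: use Theorem 4.5, and Theorem 4.8 with $r_n=1/(\sqrt n\ln(n+1))$. That of the rank-one formula is $((N+o(1))\ln n/n)^n$, in the upper-limit sense of Theorems 4.3 and 4.7. Only the rank-one formula remains superlinear under quadratic growth alone.

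Our bounds count proximal steps or descent-steps, not oracle calls. The number of null-steps may grow as the metric decreases or as $m_n$ approaches 1, and we have not estimated it. Nor do the results cover the curve-search of [11], whose interpolations can increase the metric.

## References

[1] J.F. Bonnans, J.Ch. Gilbert, C. Lemaréchal and C. Sagastizábal, A family of variable metric proximal methods, *Mathematical Programming* 68 (1995) 15–48.

[2] J.V. Burke and M. Qian, On the superlinear convergence of the variable metric proximal point algorithm using Broyden and BFGS matrix secant updating, *Mathematical Programming* 88 (2000) 157–181.

[3] R.H. Byrd and J. Nocedal, A tool for the analysis of quasi-Newton methods with application to unconstrained minimization, *SIAM Journal on Numerical Analysis* 26 (1989) 727–739.

[4] X. Chen and M. Fukushima, Proximal quasi-Newton methods for nondifferentiable convex optimization, *Mathematical Programming* 85 (1999) 313–334.

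[5] P.L. Combettes and B.C. Vũ, Variable metric quasi-Fejér monotonicity, *Nonlinear Analysis* 78 (2013) 17–31.

[6] R. Correa and C. Lemaréchal, Convergence of some algorithms for convex minimization, *Mathematical Programming* 62 (1993) 261–275.

[7] M. Díaz and B. Grimmer, Optimal convergence rates for the proximal bundle method, *SIAM Journal on Optimization* 33 (2023) 424–454.

[8] M. Fukushima and L. Qi, A globally and superlinearly convergent algorithm for nonsmooth convex minimization, *SIAM Journal on Optimization* 6 (1996) 1106–1120.

[9] K.C. Kiwiel, Efficiency of proximal bundle methods, *Journal of Optimization Theory and Applications* 104 (2000) 589–603.

[10] C. Lemaréchal and C. Sagastizábal, An approach to variable metric bundle methods, in: J. Henry and J.-P. Yvon, eds., *System Modelling and Optimization*, Lecture Notes in Control and Information Sciences, Vol. 197 (Springer, Berlin, 1994) 144–162.

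[11] C. Lemaréchal and C. Sagastizábal, Variable metric bundle methods: From conceptual to implementable forms, *Mathematical Programming* 76 (1997) 393–410.

[12] Z. Lin and Z. Zhang, Proximal bundle methods: global linear convergence under piecewise smoothness and universal acceleration, arXiv:2609.11480 (2026).

[13] F.J. Luque, Asymptotic convergence analysis of the proximal point algorithm, *SIAM Journal on Control and Optimization* 22 (1984) 277–293.

[14] R. Mifflin and C. Sagastizábal, A $\mathcal{VU}$-algorithm for convex minimization, *Mathematical Programming* 104 (2005) 583–608.

[15] R. Mifflin, D. Sun and L. Qi, Quasi-Newton bundle-type methods for nondifferentiable convex optimization, *SIAM Journal on Optimization* 8 (1998) 583–603.

[16] R.T. Rockafellar, Monotone operators and the proximal point algorithm, *SIAM Journal on Control and Optimization* 14 (1976) 877–898.

[17] R.T. Rockafellar, Advances in convergence and scope of the proximal point algorithm, *Journal of Nonlinear and Convex Analysis* 22 (2021) 2347–2374.

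[18] R.T. Rockafellar and R.J.-B. Wets, *Variational Analysis* (Springer, Berlin, 1998).

[19] A. Rodomanov and Yu. Nesterov, New results on superlinear convergence of classical quasi-Newton methods, *Journal of Optimization Theory and Applications* 188 (2021) 744–769.

[20] M.V. Solodov and B.F. Svaiter, A hybrid approximate extragradient-proximal point algorithm using the enlargement of a maximal monotone operator, *Set-Valued Analysis* 7 (1999) 323–345.

[21] A.B. Taylor, J.M. Hendrickx and F. Glineur, Smooth strongly convex interpolation and exact worst-case performance of first-order methods, *Mathematical Programming* 161 (2017) 307–345.

[22] S. Wang, J. Fadili and P. Ochs, Global non-asymptotic super-linear convergence rates of regularized proximal quasi-Newton methods on non-smooth composite problems, arXiv:2410.11676 (2024).

[23] S. Wang, J. Fadili and P. Ochs, Convergence rates of regularized quasi-Newton methods without strong convexity, arXiv:2506.00521 (2025).

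[24] H. Ye, D. Lin, Z. Zhang and X. Chang, Explicit superlinear convergence rates of the SR1 algorithm, arXiv:2105.07162 (2021).
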